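# Perfect Markovian Trees with Arrowheads

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider trees whose edges are directed or bidirected, and distributions that satisfy the independence relations of the tree and make adjacent variables dependent. We show that such a tree represents every independence relation of every strictly positive binary distribution of this kind if and only if no vertex receives three arrowheads. For normal distributions no restriction is needed. The proof rests on a new property of conditional independence for one-dependent binary sequences. A quantitative form of this property shows that every conditionally negatively correlated binary distribution, and hence every strongly Rayleigh distribution, is perfectly represented by its covariance graph.

## 1 Introduction

A graphical model guarantees that separated variables are conditionally independent. It is usually also read in the other direction, as saying that variables which are not separated are dependent. When this reading is correct the graph is called a *perfect*, or faithful, representation of the distribution. Perfectness normally has to be assumed. Becker, Geiger and Meek (2000) found a setting where it comes for free: an undirected Markov tree is perfect for strictly positive distributions that are either binary or normal. They also reported that their theorem fails for polytrees.

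The new feature of a graph with arrowheads is the collider, a vertex that creates dependence when it is observed. We ask how much of the theorem survives in the presence of colliders, and whether binary and normal distributions continue to behave alike.

In this paper we answer both questions for all trees with directed and bidirected edges. For normal distributions every such tree is perfect. For binary distributions perfectness is guaranteed exactly when each vertex receives at most two arrowheads (Theorems 6 and 7). Undirected trees correspond to at most one arrowhead per vertex. The main difficulty is a long chain of colliders, where a binary distribution has interactions of every order and these can cancel for particular values of the colliders. We show that they cannot cancel for all values, and we bound the remaining dependence from below (Theorems 4 and 5). This bound also yields perfectness on arbitrary graphs for negatively dependent distributions (Theorem 8).

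Several earlier results extend the tree theorem. Normal covariance trees, in which all edges are bidirected, are perfect (Malouche and Rajaratnam, 2011), and this can be derived from a dual form of decomposable transitivity (Malouche, Rajaratnam and Rolfs, 2013). Dependencies can be read from polytrees and covariance graphs under composition and weak transitivity (Peña, 2007; 2013). Binary distributions need not satisfy any of these properties. The closest relative of our new property is the work of Matúš (1998) on stationary sequences that are both finitely dependent and Markov of finite order; we need no stationarity. Our main tool is the determinantal form of one-dependent binary sequences (Borodin, Diaconis and Fulman, 2010). Finally, Theorem 8 is the counterpart for negative dependence of the perfectness of strictly positive $\mathrm{MTP}_2$ distributions with respect to undirected graphs (Fallat et al., 2017).

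## 2 Preliminaries

Lowercase letters denote random variables, capital letters denote sets of variables, and boldface denotes their values. Juxtaposition of sets denotes union. Binary variables take the values $\pm1$. We write $A\perp_P B\mid C$ for conditional independence under $P$, which is required to hold at every value of $C$, and we omit $C$ when it is empty. A normal distribution is strictly positive when its covariance matrix is nonsingular.

Two binary variables are independent if and only if they are uncorrelated. If $c$ is a nonconstant binary variable, or if $x,y,c$ are jointly normal, then conditional means are affine in $c$, and so

$$\operatorname{Cov}(x,y)=E\operatorname{Cov}(x,y\mid c)+\frac{\operatorname{Cov}(x,c)\operatorname{Cov}(c,y)}{\operatorname{Var}(c)}. \tag{1}$$

A *mixed tree* is a tree in which each edge is directed ($\to$) or bidirected ($\leftrightarrow$). Ancestors and descendants are defined by directed paths. An inner vertex of a path is a *collider* if both adjacent edges of the path have an arrowhead at it. A path is *active* given $C$ if each of its colliders is in $C$ or has a descendant in $C$, and none of its other inner vertices is in $C$. For disjoint sets, $A\perp_G B\mid C$ means that no path between $A$ and $B$ is active given $C$. This is m-separation (Richardson, 2003), which is d-separation when all edges are directed.

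We call a mixed tree $G$ a *mixed Markov tree* of $P$ if the two endpoints of every edge are marginally dependent, and

$$A\perp_G B\mid C\quad\text{implies}\quad A\perp_P B\mid C \tag{2}$$

for all disjoint $A,B,C$. It is a *perfect representation* of $P$ if the converse of Eq. 2 holds as well. The condition on edges is clearly necessary for perfectness.

An undirected Markov tree of a strictly positive $P$ becomes a mixed Markov tree when its edges are directed away from a root. Indeed, there are then no colliders, so $\perp_G$ is vertex separation, and an edge with independent endpoints would drop out of the factorization of $P$.

We use two known results.

**Theorem 1 (Becker, Geiger and Meek, 2000)** *Strictly positive binary distributions and strictly positive normal distributions satisfy Decomposable transitivity:*

$$xB\perp_P Dy\mid c\ \wedge\ x\perp_P y\mid BD\ \Rightarrow\ x\perp_P c\mid B\ \vee\ c\perp_P y\mid D. \tag{3}$$

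**Theorem 2 (Richardson, 2003)** *Let $W$ consist of $ABC$ and all its ancestors in $G$. Form an undirected graph on $W$ by joining two vertices whenever $G$ has a path between them, within $W$, all of whose inner vertices are colliders. Then $A\perp_G B\mid C$ if and only if $C$ separates $A$ from $B$ in this undirected graph.*

Decomposable transitivity cuts a path at a non-collider. To handle colliders we need a different property. A sequence $x_1,\dots,x_n$, with $n\ge2$, is *one-dependent* if $x_1\dots x_{i-1}\perp_P x_{i+1}\dots x_n$ for every $1<i<n$.

- **Splitting:** for every one-dependent sequence $x_1,\dots,x_n$,

$$x_1\perp_P x_n\mid x_2\dots x_{n-1}\ \Rightarrow\ \bigvee_{k=1}^{n-1}\ x_1\dots x_k\perp_P x_{k+1}\dots x_n. \tag{4}$$

## 3 The splitting property

We now prove that Splitting holds for all binary distributions, and then give a quantitative version. Throughout this section $x_1,\dots,x_n$ is a one-dependent binary sequence and $Z=\{x_2,\dots,x_{n-1}\}$. Strict positivity is not assumed.

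For complex $t=(t_2,\dots,t_{n-1})$ let $w_t=\prod_{i=2}^{n-1}(t_i+x_i)$ and

$$\Delta(t)=E[w_t]\,E[x_1x_nw_t]-E[x_1w_t]\,E[x_nw_t]. \tag{5}$$

If $t=\mathbf Z\in\{\pm1\}^{n-2}$, then $w_t$ is $\pm2^{n-2}$ times the indicator of $Z=\mathbf Z$. Hence

$$\Delta(\mathbf Z)=4^{n-2}P(\mathbf Z)^2\operatorname{Cov}(x_1,x_n\mid\mathbf Z), \tag{6}$$

where the right side is read as zero if $P(\mathbf Z)=0$.

Let $Qf=f-E[f]$. Put $g_{jj}=x_j$ and $g_{ij}=x_i\,Qg_{i+1,j}$ for $i<j$. Define an $n\times n$ matrix $K$ by

$$K_{ij}=E[g_{ij}]\ \ (i\le j),\qquad K_{i+1,i}=-1,\qquad K_{ij}=0\ \ (i>j+1).$$

The entries with $i\le j$ are known as Boolean cumulants. Note that $K_{i,i+1}=\operatorname{Cov}(x_i,x_{i+1})$. Also $|K_{ij}|\le1$, because neither $Q$ nor multiplication by $x_i$ increases the $L^2$ norm. We write $K_S$ for the principal submatrix indexed by $S$.

**Theorem 3** *For every $S\subseteq\{1,\dots,n\}$,*

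$$E\prod_{i\in S}x_i=\det K_S. \tag{7}$$

*Let $M=K+\operatorname{diag}(0,t_2,\dots,t_{n-1},0)$, and let $M'$ be $M$ without its last row and first column. Then*

$$\Delta(t)=(-1)^n\det M'. \tag{8}$$

*In particular, $\Delta$ is affine in each $t_i$.*

**Proof:** Eq. 7 is the theorem of Borodin, Diaconis and Fulman (2010) in the coordinates we need, and we include the short argument. Let $m_{ij}=E[x_i\cdots x_j]$ and $m_{j+1,j}=1$. Since

$$x_i\cdots x_j=x_i\,m_{i+1,j}+x_i\,Q(x_{i+1}\cdots x_j),$$

induction on $j-i$ gives $x_i\cdots x_j=\sum_{k=i}^j g_{ik}m_{k+1,j}$. Therefore $m_{ij}=\sum_{k=i}^jK_{ik}m_{k+1,j}$. Expanding $\det K_{\{i,\dots,j\}}$ along its first row gives the same recursion, so Eq. 7 holds for intervals.

For a general $S$, the matrix $K_S$ is block upper triangular, with one block for each maximal interval of $S$. The variables of different maximal intervals are mutually independent. Thus both sides of Eq. 7 factor over these intervals, and Eq. 7 follows.

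By Eq. 7 and multilinearity, $\det M=E[x_1x_nw_t]$. Likewise, the principal minors of $M$ that omit index $1$, index $n$, and both indices are $E[x_nw_t]$, $E[x_1w_t]$ and $E[w_t]$. The Desnanot–Jacobi identity now gives $\Delta(t)=-\det M'\det M''$, where $M''$ is $M$ without its first row and last column. The matrix $M''$ is upper triangular with $-1$ on its diagonal, so $\det M''=(-1)^{n-1}$. $\square$

**Theorem 4** *Splitting holds for every distribution of binary random variables.*

**Proof:** Suppose $x_1\perp_P x_n\mid Z$. By Eq. 6, $\Delta$ vanishes on $\{\pm1\}^{n-2}$. It is affine in each variable, so it vanishes identically.

Draw an arc from $i$ to $j\ne i$ whenever $K_{ij}\neq0$. Up to sign, $\det M'$ is the cofactor of the entry $(n,1)$ of $M$. Grouping the permutations that map $n$ to $1$ by their cycle through $n$ gives

$$\det M'=\sum_{\gamma}\pm\Big(\prod_{(i,j)\in\gamma}K_{ij}\Big)\det M_{\{1,\dots,n\}\setminus\gamma}, \tag{9}$$

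where $\gamma$ ranges over the directed paths from $1$ to $n$.

Assume such a path exists. Let $\gamma$ be a shortest one and let $S$ be its vertex set. Only paths contained in $S$ contribute to the coefficient of $\prod_{i\notin S}t_i$ in Eq. 9. No arc skips forward along $\gamma$, so $\gamma$ is the only such path. The coefficient is therefore $\pm\prod_{(i,j)\in\gamma}K_{ij}\ne0$, a contradiction.

Hence the largest index $k$ reachable from $1$ is less than $n$. All arcs $(i+1,i)$ are present, so each of $1,\dots,k$ is reachable. It follows that $K_{ij}=0$ whenever $i\le k<j$. By Eq. 7, the expectation of each monomial is the product of the expectations of its part in $x_1,\dots,x_k$ and its part in $x_{k+1},\dots,x_n$. Monomials span all functions of binary variables, so these two sets are independent. $\square$

In particular, if consecutive variables are correlated, then the ends are dependent given the middle. The next theorem says by how much.

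**Theorem 5** *Every one-dependent binary sequence satisfies*

$$E\,\big|\operatorname{Cov}(x_1,x_n\mid x_2\dots x_{n-1})\big|\ \ge\ 10^{-(n-2)}\prod_{i=1}^{n-1}\big|\operatorname{Cov}(x_i,x_{i+1})\big|. \tag{10}$$

**Proof:** We may assume $n\ge3$. We will find a complex $t$ with all $|t_i|\le4$ and $|\Delta(t)|\ge\prod_i|K_{i,i+1}|$. This suffices, because interpolation and Eq. 6 give

$$|\Delta(t)|=\Big|\sum_{\mathbf Z}\Delta(\mathbf Z)\prod_{i=2}^{n-1}\frac{1+\mathbf x_it_i}{2}\Big|\le10^{n-2}\sum_{\mathbf Z}P(\mathbf Z)^2\,|\operatorname{Cov}(x_1,x_n\mid\mathbf Z)|,$$

and $P(\mathbf Z)^2\le P(\mathbf Z)$.

We compute $\det M'$ by elimination, keeping the row and column labels of $M$. For $k=2,\dots,n-1$ in turn, use row $k$ to clear column $k$ in row $1$ and, if $k<n-1$, in row $k+1$. Just before step $k$, denote the entries of row $1$ by $\alpha_j$ and those of row $k$ by $\beta_j$, for $j\ge k$, where $\beta_k$ excludes the summand $t_k$. These numbers depend only on $t_2,\dots,t_{k-1}$. The pivot is $d_k=t_k+\beta_k$, and the numbers for the next step are

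$$\alpha'_j=\alpha_j-\alpha_k\beta_j/d_k,\qquad \beta'_j=K_{k+1,j}+\beta_j/d_k\qquad(j>k).$$

We choose each $t_k$ so that $|d_k|=2$. By induction every $|\beta_j|\le2$, and hence $|t_k|\le4$.

It remains to choose the arguments of the pivots. Just before step $k$, let

$$\Phi_k=|d_2\cdots d_{k-1}|\;|\alpha_k\beta_{k+1}|\prod_{i=k+1}^{n-1}|K_{i,i+1}|.$$

Then $\Phi_2=\prod_{i=1}^{n-1}|K_{i,i+1}|$. For $k<n-1$, consider the polynomial

$$p(d)=(d\,\alpha_{k+1}-\alpha_k\beta_{k+1})\,\big(K_{k+1,k+2}+\overline{\beta_{k+2}}\,d/4\big).$$

When $|d_k|=2$, its first factor at $d_k$ is $d_k\alpha'_{k+1}$ and its second is the complex conjugate of $\beta'_{k+2}$. By the maximum modulus principle we can choose $d_k$ on this circle with

$$|d_k\,\alpha'_{k+1}\beta'_{k+2}|=|p(d_k)|\ge|p(0)|=|\alpha_k\beta_{k+1}K_{k+1,k+2}|.$$

Thus $\Phi_{k+1}\ge\Phi_k$. At the last step,

$$|\det M'|=|d_2\cdots d_{n-2}|\;|d_{n-1}\alpha_n-\alpha_{n-1}\beta_n|,$$

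and the same principle gives a $d_{n-1}$ for which this is at least $\Phi_{n-1}$. By Eq. 8, $|\Delta(t)|\ge\Phi_2$. $\square$

## 4 Perfect mixed trees

We can now prove the main result and its converse.

**Theorem 6** *Let $G$ be a mixed Markov tree of a strictly positive distribution $P$. If $P$ is normal, or if $P$ is binary and no vertex of $G$ receives more than two arrowheads, then*

$$A\perp_G B\mid C\quad\text{if and only if}\quad A\perp_P B\mid C \tag{11}$$

*for all disjoint sets $A,B,C$.*

**Proof:** One direction is Eq. 2. If the other fails, then there are vertices $x,y$ and a set $Z$ such that $x\perp_P y\mid Z$ although the path $\pi$ between $x$ and $y$ is active given $Z$. Choose them so that $\pi$ is as short as possible.

Suppose first that some inner vertex $c$ of $\pi$ is not a collider. Then $c\notin Z$, and by symmetry we may assume that the edge leaving $c$ towards $y$ has no arrowhead at $c$. Let $D$ be the part of $Z$ in the component of $G-c$ that contains $y$, and let $B=Z\setminus D$. Every path between $xB$ and $Dy$ has $c$ as a non-collider, so $xB\perp_P Dy\mid c$. By Theorem 1, $x\perp_P c\mid B$ or $c\perp_P y\mid D$.

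The descendants of a collider of $\pi$ lie in branches that leave $\pi$ at that collider. So the part of $\pi$ from $x$ to $c$ is active given $B$, and the part from $c$ to $y$ is active given $D$. Either alternative contradicts the choice of $\pi$.

Hence $\pi=(x_1,\dots,x_n)$, with $x_1=x$, $x_n=y$ and $n\ge2$, has only colliders as inner vertices. Let $T_i$ be the component containing $x_i$ after the edges of $\pi$ are deleted. Let $Y_i$ be the set of $v\in Z\cap T_i$, $v\ne x_i$, such that $x_i$ is a collider on the path from $v$ to a neighbor of $x_i$ on $\pi$. For inner $x_i$ the choice of neighbor does not matter. Let $Z_i=(Z\cap T_i)\setminus Y_i$ and $Y=Y_1\dots Y_n$. We record four facts.

1. $Y_i$ is independent of the set of all vertices outside $T_i$.
   (Every path between them has $x_i$ as a collider.)
2. $T_1\dots T_{i-1}\perp_P T_{i+1}\dots T_n$ for $1<i<n$.
   (Every path between them has $x_i$ as a collider.)
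3. Given $x_i$, the set $Z_i\setminus\{x_i\}$ is independent of the union of $Y_i$ and all vertices outside $T_i$.
   (A path from $Z_i\setminus\{x_i\}$ that leaves $T_i$ has $x_i$ as a non-collider, by definition. If $Y_i\neq\emptyset$, then $\pi$ has an arrowhead at $x_i$. In that case the branches at $x_i$ that meet $Z_i$ have no arrowhead at $x_i$, and they differ from the branches that meet $Y_i$.)
4. $x_i$ and $Z_i$ are dependent for $1<i<n$.
   (Since $\pi$ is active, $Z_i$ contains $x_i$ or a descendant $v$ of $x_i$. In the second case, applying Eq. 1 repeatedly along the directed path gives $\operatorname{Cov}(x_i,v)\ne0$.)

Let $P'$ be the distribution of $x_1,\dots,x_n$ given a value $\mathbf Y$. By (3), their distribution given $\mathbf Z$ is obtained by reweighting $P'$ with

$$\prod_{i=1}^n\ell_i(\mathbf x_i),\qquad\text{where }\ \ell_i(\mathbf x_i)=P(\mathbf Z_i\mid\mathbf x_i). \tag{12}$$

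The factors $\ell_1$ and $\ell_n$ are strictly positive functions of $x$ alone and of $y$ alone. They do not affect whether the joint density of $x$ and $y$ factors, so we drop them. We now find a value $\mathbf Z$ at which $x$ and $y$ are dependent, which is the desired contradiction.

*The normal case.* By (1), conditioning on $Y$ changes only the diagonal of the covariance matrix of $x_1,\dots,x_n$. By (2), the covariance matrix $\Sigma$ of $P'$ is therefore tridiagonal, with $\Sigma_{i,i+1}=\operatorname{Cov}(x_i,x_{i+1})\neq0$.

By (4), reweighting with an inner factor $\ell_i$ is the same as observing $x_i$ plus independent normal noise of some finite variance $\tau_i\ge0$. Here $\tau_i=0$ when $x_i\in Z$. So $x\perp_P y\mid Z$ requires the $(1,n)$ cofactor of $\Sigma+\operatorname{diag}(0,\tau_2,\dots,\tau_{n-1},0)$ to vanish. But this cofactor is $\pm\prod_i\Sigma_{i,i+1}\neq0$.

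*The binary case.* Each inner $x_i$ already receives two arrowheads from $\pi$, so $Y_i=\emptyset$ for $1<i<n$. Thus $Y=Y_1Y_n$, and by (2) the sequence $x_1,\dots,x_n$ is one-dependent under $P'$.

We first choose $\mathbf Y$ so that consecutive variables are correlated under $P'$. Suppose $n\ge3$. By (1), the distribution of $(x_1,x_2)$ under $P'$ depends only on $\mathbf Y_1$, that of $(x_{n-1},x_n)$ depends only on $\mathbf Y_n$, and the other consecutive pairs are distributed as under $P$. Since $x_2\perp_P Y_1$, we have $E\operatorname{Cov}(x_1,x_2\mid Y_1)=\operatorname{Cov}(x_1,x_2)\ne0$. So a suitable $\mathbf Y_1$ exists, and likewise a suitable $\mathbf Y_n$. Suppose $n=2$. Then $E[x_1\mid Y]$ and $E[x_2\mid Y]$ are functions of the independent sets $Y_1$ and $Y_2$, respectively. Hence $E\operatorname{Cov}(x_1,x_2\mid Y)=\operatorname{Cov}(x_1,x_2)\ne0$, and again a suitable $\mathbf Y$ exists.

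Let $\Delta$ be the polynomial of Eq. 5 for this $P'$. By Theorem 4 and Eq. 6, it is not identically zero.

Fix an inner index $i$. As $\mathbf Z_i$ varies, the functions $\ell_i$ sum to the constant $1$, and by (4) they are not all constant. So one of them has $\ell_i(1)>\ell_i(-1)$ and another has $\ell_i(1)<\ell_i(-1)$. Write each of the two as $\lambda(t_i+x_i)$. Then $2\lambda t_i=\ell_i(1)+\ell_i(-1)>0$, so $t_i$ is positive for the first and negative for the second. We thus have two distinct values available for each $t_i$.

A nonzero polynomial that is affine in each variable cannot vanish on a product of two-point sets. Hence some choice of $\mathbf Z_2,\dots,\mathbf Z_{n-1}$ gives $\Delta(t)\ne0$. For this choice the weight $\prod_{1<i<n}\ell_i$ is a nonzero multiple of $w_t$. By Eq. 5, the covariance of $x$ and $y$ after reweighting is $\Delta(t)/(E_{P'}[w_t])^2\neq0$. $\square$

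For the converse we let one neighbor of a vertex select which of two other neighbors it depends on. This is the multiplexer familiar from context-specific independence (Boutilier et al., 1996). The task is to embed it in an arbitrary mixed tree. We do so by prescribing moments, in the spirit of Drton and Richardson (2008).

**Theorem 7** *Let $G$ be a mixed tree in which a vertex $c$ receives arrowheads from three neighbors $a,b,s$. Then $G$ is a mixed Markov tree of a strictly positive binary distribution $P$ with $a\perp_P b\mid cs$. In particular, $G$ is not a perfect representation of $P$.*

**Proof:** All densities are taken with respect to the uniform distribution and are written as polynomials in the variables.

Consider the equivalence relation on edges generated by having an arrowhead at a common vertex. Its classes are subtrees of $G$, which we call *pieces*. Since $G$ is a tree, two edges of one piece that share a vertex both have an arrowhead there. Call a strictly positive density on the vertices of a piece *admissible* if each variable is uniform, adjacent variables are correlated, and any two disjoint sets with no edge between them are independent.

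*Gluing the pieces.* Given an admissible density $\rho_H$ for each piece $H$, let $\rho=\prod_H\rho_H$. We claim that $\rho$ is a density with marginals $\rho_H$, and that $G$ is a mixed Markov tree of it.

Fix $H$. Among the other pieces, one that is farthest from $H$ meets the rest in a single vertex. Averaging over its other vertices replaces its factor by $1$. Repeating this leaves $\rho_H$. So $\rho$ is a density with marginals $\rho_H$, and adjacent variables are dependent.

For Eq. 2, let $W$ be as in Theorem 2. Write $\rho_{H\cap U}$ for the marginal of $\rho_H$ on its vertices in $U$. Starting with $U$ equal to all vertices, we remove the vertices outside $W$ one at a time, and show that the marginal of $\rho$ on $U$ remains $\prod_H\rho_{H\cap U}$.

Since $W$ is closed under taking ancestors, we can always remove a vertex $v$ with no child in $U$. All edges between $v$ and $U$ then have an arrowhead at $v$, so they belong to one piece. In any other piece $H$ that contains $v$, the variable $v$ is uniform and independent of the rest of $H\cap U$, so $\rho_{H\cap U}$ does not involve $v$. Thus at most one factor involves $v$, and averaging over $v$ preserves the formula.

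It follows that the marginal on $W$ is a product of functions of the connected components of the sets $H\cap W$. Each such component is complete in the undirected graph of Theorem 2. Separation in that graph therefore implies conditional independence, which gives Eq. 2.

*Ordinary pieces.* For a forest $F$ and a small $\eta>0$, let

$$\mu_F=\sum_{\mathcal M}\ \prod_{\{u,v\}\in\mathcal M}\eta\,uv,$$

where $\mathcal M$ ranges over all matchings of $F$, including the empty one. This is a strictly positive density. The moment $E\prod_{v\in S}v$ equals $\eta^{|S|/2}$ times the number of perfect matchings of the subgraph induced by $S$. It is $0$ for a single vertex and $\eta$ for an edge, and it is multiplicative over sets with no edge between them. Hence $\mu_H$ is admissible for every piece $H$. We use it for all pieces except the one containing the edges from $a,b,s$ to $c$.

*The remaining piece.* Call this piece $H$, and let $N$ be the set of neighbors of $c$ in $H$. For $U\subseteq N$, let $\mu^U$ be the density $\mu_{H-c}$ with the variables of $U$ averaged out. For a small $\varepsilon>0$, put

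$$\rho_H=\mu^{\emptyset}+\varepsilon c\Big[(1+s)\,a\,\mu^{\{a,s\}}+(1-s)\,b\,\mu^{\{b,s\}}+\sum_{v\in N\setminus\{a,b\}}v\,\mu^{\{v\}}\Big]. \tag{13}$$

This is a strictly positive density whose marginal on $H-c$ is $\mu_{H-c}$. Directly from Eq. 13, $E[c]=0$ and $E[cv]=\varepsilon$ for every $v\in N$.

For admissibility it remains to check that moments multiply over disjoint sets $S_1,S_2$ with no edge between them, where $c\in S_1$. In this case $S_2$ avoids $N$. Every term of Eq. 13 has the form $f(c,U)\,\mu^U$ with $U\subseteq N$. Its contribution to the moment of $S_1S_2$ is a number determined by $S_1\cap Uc$, times the $\mu_{H-c}$-moment of $(S_1\setminus Uc)\cup S_2$. The moment of $S_2$ factors out of each such contribution, leaving the contribution of the same term to the moment of $S_1$. So $\rho_H$ is admissible.

The vertices of $N$ lie in different components of $H-c$, so they are independent and uniform. The marginal density of $a,b,c,s$ is therefore

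$$1+\varepsilon c\,[(1+s)a+(1-s)b+s].$$

It does not involve $b$ when $s=1$, and it does not involve $a$ when $s=-1$. Hence $a\perp_P b\mid cs$, although the path through $a,c,b$ is active given $cs$. $\square$

## 5 Perfect covariance graphs

The *covariance graph* of a binary distribution $P$ has an edge $x\leftrightarrow y$ exactly when $\operatorname{Cov}(x,y)\ne0$. A path in it is active given $C$ exactly when all its inner vertices are in $C$. By Theorems 6 and 7, paths are the only bidirected trees that are guaranteed to be perfect for binary variables. We now show that a sign condition removes every restriction on the graph.

A binary distribution is *conditionally negatively correlated* (Kahn and Neiman, 2010) if $\operatorname{Cov}(x,y\mid\mathbf Z)\le0$ for all distinct $x,y$, all sets $Z$ of other variables, and all $\mathbf Z$ of positive probability. This class contains the strongly Rayleigh distributions, among them determinantal processes with Hermitian kernels and random spanning trees (Borcea, Brändén and Liggett, 2009).

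**Theorem 8** *Let $P$ be a conditionally negatively correlated binary distribution, not necessarily strictly positive, and let $G$ be its covariance graph. Then Eq. 11 holds for all disjoint $A,B,C$. Moreover, if $x_1,\dots,x_n$ is a chordless path of $G$, and $C$ contains its inner vertices but not its ends, then*

$$E\,|\operatorname{Cov}(x_1,x_n\mid C)|\ \ge\ 10^{-(n-2)}\prod_{i=1}^{n-1}|\operatorname{Cov}(x_i,x_{i+1})|. \tag{14}$$

**Proof:** We first show that disjoint sets $U,W$ with no edge between them are independent. We claim that $\operatorname{Cov}(u,w\mid\mathbf Y)=0$ for all $Y\subseteq UW$, $u\in U\setminus Y$ and $w\in W\setminus Y$. This holds for $Y=\emptyset$.

To add a variable $c\in UW$ to $Y$, apply Eq. 1 to $u,w,c$ under $P(\cdot\mid\mathbf Y)$. If $c$ is constant there, nothing needs proof. Otherwise the left side and the product term vanish by the induction hypothesis. So the average of $\operatorname{Cov}(u,w\mid\mathbf Y,\mathbf c)$ over $\mathbf c$ is zero. Each term is nonpositive, so each is zero. This proves the claim, and repeated Contraction gives $U\perp_P W$.

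Suppose $A\perp_G B\mid C$. In the subgraph induced by $ABC$, let $U$ be the union of the components that meet $A$, and let $W$ be the rest. Then $B\subseteq W$ and $U\perp_P W$. Weak union gives $A\perp_P B\mid C$.

Next, apply Eq. 1 to any $x,y,c$ under $P(\cdot\mid\mathbf Y)$. The product term is nonnegative, because both covariances in it are nonpositive. Hence

$$E\operatorname{Cov}(x,y\mid Yc)\le E\operatorname{Cov}(x,y\mid Y)\le0,$$

and so $E|\operatorname{Cov}(x,y\mid Y)|$ does not decrease when $Y$ grows. By the first part of the proof, the vertices of a chordless path form a one-dependent sequence. Theorem 5 and this monotonicity give Eq. 14.

Finally, if $A\perp_G B\mid C$ fails, a shortest active path between $A$ and $B$ is chordless. By Eq. 14 its ends are dependent given $C$. $\square$

## 6 Discussion

Binary and normal distributions agree on mixed trees up to two arrowheads per vertex, and part ways at three. For polytrees the binary condition says that each vertex has at most two parents. For covariance trees it says that the tree is a path. In all these cases, once Eq. 2 is known for a strictly positive distribution, one marginal test per edge establishes perfectness. By Theorem 7, these tests are insufficient for binary variables on every other mixed tree.

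The product in Eq. 10 is of the right order. For the density $\mu_F$ on a path, $K$ is tridiagonal, and Eqs. 6 and 8 show that the left side of Eq. 10 is $(1+o(1))\,\eta^{n-1}$ as $\eta\to0$. We have not optimized the constant $10$. The bound in Eq. 14 depends neither on the size of $C$ nor on the total number of variables.

Sadeghi and Rinaldo (2019) concluded that determinantal processes need not be faithful to their bidirected graphs, and so are not dual to $\mathrm{MTP}_2$ distributions. Cancellation does occur at a single value of the conditioning set. For example, given that all its points are present, independence is decided by a Schur complement, as in the normal case (Tadić, 2014). Theorem 8 shows that for conditional independence in the usual sense, which concerns all values at once, these processes are always faithful.

We leave open what happens on bidirected cycles without a sign condition. The four-cycle can be imperfect: take $u,v$ independent and uniform, and let $x,y$ be independent given $u,v$, with conditional means $\varepsilon(u+v)$ and $\varepsilon(u-v)$. On a long cycle, independence of two variables given all the others imposes exponentially many equations on quadratically many parameters. This suggests, but does not prove, that long binary cycles with dependent neighbors are always perfect.

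## References

Becker, A., Geiger, D., & Meek, C. (2000). Perfect tree-like Markovian distributions. In *Proceedings of the Sixteenth Conference on Uncertainty in Artificial Intelligence*. arXiv:1301.3834. Also in *Probability and Mathematical Statistics, 25* (2005), 231–239.

Borcea, J., Brändén, P., & Liggett, T. (2009). Negative dependence and the geometry of polynomials. *Journal of the American Mathematical Society, 22*, 521–567.

Borodin, A., Diaconis, P., & Fulman, J. (2010). On adding a list of numbers (and other one-dependent determinantal processes). *Bulletin of the American Mathematical Society, 47*, 639–670.

Boutilier, C., Friedman, N., Goldszmidt, M., & Koller, D. (1996). Context-specific independence in Bayesian networks. In *Proceedings of the Twelfth Conference on Uncertainty in Artificial Intelligence*.

Drton, M., & Richardson, T. (2008). Binary models for marginal independence. *Journal of the Royal Statistical Society, Series B, 70*, 287–309.

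Fallat, S., Lauritzen, S., Sadeghi, K., Uhler, C., Wermuth, N., & Zwiernik, P. (2017). Total positivity in Markov structures. *Annals of Statistics, 45*, 1152–1184.

Kahn, J., & Neiman, M. (2010). Negative correlation and log-concavity. *Random Structures and Algorithms, 37*, 367–388.

Malouche, D., & Rajaratnam, B. (2011). Gaussian covariance faithful Markov trees. *Journal of Probability and Statistics*. arXiv:0912.2407.

Malouche, D., Rajaratnam, B., & Rolfs, B. (2013). Duality in graphical models. arXiv:1310.2641.

Matúš, F. (1998). Combining m-dependence with Markovness. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques, 34*, 407–423.

Peña, J. M. (2007). Reading dependencies from polytree-like Bayesian networks. In *Proceedings of the Twenty-Third Conference on Uncertainty in Artificial Intelligence*. arXiv:1206.5263.

Peña, J. M. (2013). Reading dependencies from covariance graphs. *International Journal of Approximate Reasoning, 54*. arXiv:1010.4504.

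Richardson, T. (2003). Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics, 30*, 145–157.

Sadeghi, K., & Rinaldo, A. (2019). Markov properties of discrete determinantal point processes. In *Proceedings of the 22nd International Conference on Artificial Intelligence and Statistics*. arXiv:1810.02294.

Tadić, T. (2014). Graphical structure of conditional independencies in determinantal point processes. arXiv:1406.5577.
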